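# A rate-optimal partitioning estimator for spatial regression with finite-range Euclidean spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial effect in the exogenous regressor (SLX) model is treated as an unknown function of the Euclidean distance between $N$ randomly located units in $\mathbb R^p$. The function has a known finite range and Hölder smoothness $s>\max(1,p/2)$. A two-level partitioning estimator is shown to converge at the rate $(\log N/N^2)^{s/(2s+1)}$, uniformly in the distance (away from zero if $p\ge2$), for errors with bounded conditional variance. The design must be regular on one ball, whose radius is a few times the range if $p\ge2$ and a large multiple of the range if $p=1$. The regressor must either vary given the location or be affine in the location. A matching lower bound is proved for Gaussian errors and smooth designs. For non-degenerate errors with bounded third moments, a confidence band, a uniform test and a rate-adaptive choice of the partition are also obtained.

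*Keywords:* Spatial regression, partitioning estimator, interaction matrix, minimax rate, uniform inference

## 1. Introduction

The outcome of a unit often responds to the covariates of its neighbours. The SLX model describes such spillovers through an interaction matrix that the researcher must specify (Halleck Vega and Elhorst, 2015). A less restrictive approach takes the entries of this matrix to be values of an unknown function $w$ of distance. Pinkse et al. (2002) and Sun (2016) estimate such functions by series methods in autoregressive models. Gupta et al. (2026) obtain uniform consistency and pointwise normality in dynamic panels. For the related problem of interacting particles, Wang et al. (2023) derive minimax mean-square rates in the number of independent replications of the system. To our knowledge, the optimal uniform rate for $w$ from a single cross section has not been determined.

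The closest work is Olmo and Sanso-Navarro (2026), who bring partitioning estimators (see Cattaneo et al., 2020) to the SLX model. For $K$ intervals, polynomials of degree $q$ and a function with $s=q+1$ continuous derivatives, their Theorem 1 states that

$$\sup_d|\widehat w(d)-w(d)|=O_p\big(\sqrt K/N+K^{-s}\big),\qquad\text{provided } K/N\to0,\quad N/K^{s}\to0. \tag{1}$$

The side conditions force $s\ge2$. They also make the bound of larger order than $N^{-1+1/(2s)}$ for every permitted $K$.

Our first contribution is an estimator with uniform error of order

$$r_N=\left(\frac{\log N}{N^2}\right)^{s/(2s+1)}.$$

This improves on (1) by a power of $N$. For $s=2$, the exponent moves from $3/4$ to $4/5$. The result holds for Euclidean distances in $\mathbb R^p$, a known finite range and $s>\max(1,p/2)$, with distances near zero excluded from the supremum if $p\ge2$. It requires two error moments, whereas (1) assumes four. It also requires a design that is regular on a sufficiently large ball. Since (1) is stated for a general metric and a different estimator, the two sets of hypotheses are not nested.

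Our second contribution is a lower bound. For Gaussian errors and smooth designs, no estimator improves on $r_N$, including its logarithm. Thus $N$ outcomes yield the rate that Stone (1982) obtains for univariate regression with $N^2$ observations. Finally, for non-degenerate errors with bounded third moments, we give a confidence band of width $O_p(r_N)$ over a known smoothness class, a test for spatial effects, and a choice of partition that attains $r_N$ without knowledge of $s$.

The main difficulty is that each covariate enters a positive fraction of the equations, so the Gram matrix remains random in the limit. The problem resembles deconvolution with a random filter, studied on the circle by Willer (2005), but no Fourier basis diagonalises it. On the line, the design is akin to a rectangular random Toeplitz matrix, whose normalised smallest singular value tends to zero (Onatski and Kargin, 2024). We reflect the data about a point, which makes the design operator self-adjoint. The units close to that point then shift its spectrum by a random amount. This allows spectral averaging, an idea due to Wegner (1981) and applied to Toeplitz matrices by Sen and Virág (2011). We combine it with a random minimal scale, in the spirit of Armstrong and Smart (2016).

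Section 2 sets out the model. Section 3 defines the estimator and states the upper and lower bounds. Section 4 covers testing and model selection, and Section 5 concludes. All proofs are in the appendix.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2(\mathbb R^p)$ norm of a function or the norm of an operator. We write $\mathbb B(\zeta,t)$ for a closed ball, $\mathbb B_t=\mathbb B(0,t)$, $\langle\omega\rangle=1+|\omega|$ and $\widetilde G(\omega)=\int G(v)e^{-\mathrm i\omega\cdot v}dv$. Positive constants $c,C$ do not depend on $N$ and may change between occurrences.

## 2. The spatial regression model

The model is

$$y_i=\lambda x_i+\sum_{j\ne i}w(d_{ij})x_j+\varepsilon_i,\qquad d_{ij}=|u_i-u_j|,\qquad i=1,\dots,N, \tag{2}$$

where $x_i\in\mathbb R$, $u_i\in\mathbb R^p$, and $w$ vanishes beyond a known range $b$. A jump at $b$ is allowed. Accuracy is measured by $\|f\|_\chi=\sup_{d\in\chi}|f(d)|$ on a fixed interval $\chi=[a,b]$, with $0\le a<b$ if $p=1$ and $0<a<b$ if $p\ge2$. The latter restriction reflects the vanishing density of the distance at zero.

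Let $\mathcal H(s,\Lambda)$ contain the functions on $[0,b]$ whose derivative of order $n=\lceil s\rceil-1$ satisfies $|w^{(n)}(d)-w^{(n)}(d')|\le\Lambda|d-d'|^{s-n}$. Fix a polynomial degree $q$ and a number $s_0>\max(1,p/2)$, and put $\varsigma=\min(2s_0,\,1+2s_0/p)>2$.

**Assumption A.**

(A1) The triples $(x_i,u_i,\varepsilon_i)$ are iid with a fixed law, and $y_i$ follows (2).

(A2) $w\in\mathcal H(s,\Lambda)$ with $s_0\le s\le q+1$.

(A3) There is a known closed ball $\mathcal W$, with closed $b$-neighbourhood $\mathcal W^+$, such that the following hold. On $\mathcal W^+$, the location $u_i$ has a bounded density $\varphi$, the moment $E[x_i^4\mid u_i=u]$ is bounded, and $m(u)=E[x_i\mid u_i=u]\varphi(u)$ is Lipschitz. On $\mathcal W$, the density is bounded away from zero, and either

- (i) $\operatorname{Var}(x_i\mid u_i=u)$ is bounded away from zero, or
- (ii) $x_i$ is an affine function of $u_i$, not identically zero.

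(A4) $E[\varepsilon_i\mid x_i,u_i]=0$, and $E[\varepsilon_i^2\mid x_i,u_i]$ is bounded.

(A5) $L=\lfloor N^{1-\delta}\rfloor$, where $0<\delta\le1/(p+1)$ is fixed and $(1-\delta)(1+\varsigma)>3$. The radius of $\mathcal W$ is at least $3b$ if $p\ge2$, and at least $3200\,b/\delta$ if $p=1$.

Assumption A3 is local and does not require centred regressors. Case (ii) covers distances measured in the regressor itself. A suitable $\delta$ exists because $\varsigma>2$. The constant for $p=1$ has not been optimised, and it is restrictive when the locations have bounded support. It imposes no restriction when A3 holds on every ball. This is the case for the design $x_i=u_i\sim N(0,1)$ simulated by Olmo and Sanso-Navarro (2026).

## 3. Partitioning estimator for the SLX model

### 3.1. Estimation

We fit the model on a fine partition, which makes the approximation error negligible. We then project the fit on a coarser partition, which reduces the variance.

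The fine partition of $[0,b]$ has knots $b(k/L)^{1/p}$, $k=0,\dots,L$, so its intervals correspond to shells of equal volume in $\mathbb R^p$. Let $\mathcal S$ be the space of piecewise polynomials of degree at most $q$ on this partition. For a function $f$ on $[0,b]$, extended by zero, write

$$F(v)=f(|v|),\qquad Z_i(f)=\sum_{j\neq i}f(d_{ij})x_j .$$

Divide $\{1,\dots,N\}$ into $B=4\lceil7\log N\rceil$ fixed blocks whose sizes differ by at most one. For each block $I$, compute

$$(\widehat f_I,\widehat\lambda_I)\in\arg\min_{f\in\mathcal S,\ \lambda\in\mathbb R}\ \sum_{i\in I:\,u_i\in\mathcal W}\big(y_i-\lambda x_i-Z_i(f)\big)^2. \tag{3}$$

All intervals are fitted jointly, and $Z_i(f)$ uses the covariates of the whole sample.

Next, divide $\chi$ into $K\le L$ intervals of equal length. Let $P_{kr}$ be the Legendre polynomial of degree $r$ transferred to the $k$th interval, with $\sup|P_{kr}|=1$ and value zero elsewhere. The projection on this partition is

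$$\Pi_Kf=\sum_{k=1}^K\sum_{r=0}^q\gamma_{kr}(f)P_{kr},\qquad \gamma_{kr}(f)=\frac{(2r+1)K}{b-a}\int fP_{kr}.$$

Order the $B$ numbers $\gamma_{kr}(\widehat f_I)$ increasingly. Denote those of ranks $B/4$, $B/2$ and $3B/4+1$ by $\underline\gamma_{kr}$, $\widehat\gamma_{kr}$ and $\overline\gamma_{kr}$. The estimator and its measure of dispersion are

$$\widehat w_K=\sum_{k=1}^K\sum_{r=0}^q\widehat\gamma_{kr}P_{kr},\qquad \widehat\rho_K=\max_{k\le K}\sum_{r=0}^q(\overline\gamma_{kr}-\underline\gamma_{kr}). \tag{4}$$

The median across blocks is the standard median-of-means device for heavy tails. See Ben-Hamou and Guyader (2023) for its use in nonparametric regression.

### 3.2. Asymptotic convergence of the estimator

All probability statements below are uniform over $w\in\mathcal H(s,\Lambda)$ and $\lambda\in\mathbb R$. Let $w_L$ be the projection of $w$ on $\mathcal S$ for the norm $f\mapsto\|F\|$, and define

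$$\overline R_i=1(u_i\in\mathcal W)Z_i(w-w_L),\qquad \Delta_K=(q+2)\Lambda\Big(\frac{b-a}{K}\Big)^{s}+\frac1N .$$

**Lemma 1:** *Under assumption A, $E\sum_i\overline R_i^2\to0$. Moreover, for large $N$, $\|\Pi_Kw_L-w\|_\chi\le\Delta_K$ for all $K$.*

For $\theta=(f,\tau)\in\Theta=\mathcal S\times\mathbb R$, put $z_f(u)=N^{-1/2}\sum_{j=1}^Nx_jF(u-u_j)$. With $\mathsf P$ denoting the law of $(x_i,u_i)$, define

$$Q(\theta)=\int_{\{u\in\mathcal W\}}\big(z_f(u)+\tau x\big)^2d\mathsf P(x,u),\qquad \widehat Q_I(\theta)=\frac1{|I|}\sum_{i\in I:\,u_i\in\mathcal W}\Big(\frac{Z_i(f)}{\sqrt N}+\tau x_i\Big)^2 .$$

The form $Q$ is random and cannot be replaced by its expectation. For example, when $m=0$, $Q(f,0)$ is a degenerate V-statistic with a weighted chi-squared limit. The next result is the central step of the paper.

**Proposition 1:** *Under assumption A, with probability tending to one, the inequalities*

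$$\|F\|^2\le CN^{\delta/7}Q(\theta),\qquad \max_{k,r}\gamma_{kr}(f)^2\le\Gamma_K\,Q(\theta) \tag{5}$$

*hold for all $\theta\in\Theta$ and $K\le L$. Here $\Gamma_K$ depends only on the design, and $\Gamma_K=O_p(K)$ along every sequence $K\le L$.*

The first inequality loses a small power of $N$. The second loses nothing in order, and it is the one that determines the rate.

**Proposition 2:** *Under assumption A, with probability tending to one, $\widehat Q_I\ge Q/4$ on $\Theta$ for every block $I$. The largest leverage (diagonal entry of the hat matrix) in the regressions (3) is $o_p(1)$.*

These results lead to the main theorem.

**Theorem 1:** *Under assumption A, for every sequence $1\le K\le L$,*

$$\|\widehat w_K-w\|_\chi=O_p\Big(\frac{\sqrt{K\log N}}{N}+K^{-s}\Big),\qquad \widehat\rho_K=O_p\Big(\frac{\sqrt{K\log N}}{N}\Big).$$

*The choice $K\asymp(N^2/\log N)^{1/(2s+1)}$ is permitted and gives $\|\widehat w_K-w\|_\chi=O_p(r_N)$.*

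The optimal $K$ violates the condition $N/K^s\to0$ in (1). Here only the fine partition has to satisfy such a condition. The next theorem shows that the resulting rate is sharp.

**Theorem 2:** *Let $s,\Lambda>0$. Suppose that A1 holds, with centred normal errors of positive variance that are independent of the design. Suppose also that $Ex_i^2<\infty$, that $u_i$ has a bounded density on $\mathbb R^p$, and that $\int\langle\omega\rangle^{s}|\widetilde m(\omega)|^2d\omega<\infty$. Then there is $c>0$ such that*

$$\liminf_{N\to\infty}\ \inf_{\check w}\ \sup_{w\in\mathcal H(s,\Lambda)}P\big\{\|\check w-w\|_\chi\ge c\,r_N\big\}\ge\frac12,$$

*where the infimum is over all estimators, even if $\lambda$ is known.*

The condition on $m$ holds when $E[x_i\mid u_i]=0$ and when $x_i=u_i\sim N(0,1)$. Whenever both theorems apply, $r_N$ is the minimax rate. In particular, dropping the side conditions in (1) and balancing its two terms would give $N^{-2s/(2s+1)}$, which no estimator then attains uniformly.

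## 4. Hypothesis testing and model selection

### 4.1. Hypothesis testing

The dispersion of the block estimates provides inference without variance estimation or resampling. The idea comes from Kuchibhotla et al. (2024), who use the range of nearly median-unbiased estimates. We use quartiles so that the width has the optimal order.

**Assumption B.** $E[\varepsilon_i^2\mid x_i,u_i]$ is bounded away from zero, and $E[|\varepsilon_i|^3\mid x_i,u_i]$ is bounded.

**Theorem 3:** *Under assumptions A and B, with probability tending to one,*

$$\|\widehat w_K-\Pi_Kw_L\|_\chi\le\widehat\rho_K\quad\text{for all }K\le L. \tag{6}$$

*Consequently:*

*(i) The band $\widehat w_K\pm(\widehat\rho_K+\Delta_K)$ contains $w$ on $\chi$ with probability tending to one. Its width is $O_p(r_N)$ for the choice of $K$ in Theorem 1.*

*(ii) The test that rejects $H_0:w\equiv0$ when $\|\widehat w_K\|_\chi>\widehat\rho_K$ for some $K\le L$ has size tending to zero. Its power tends to one along any sequence in $\mathcal H(s,\Lambda)$ with $\|w\|_\chi/r_N\to\infty$.*

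Both procedures are conservative. The band requires $(s,\Lambda)$, whereas the test does not. Under the conditions of Theorem 2, no band with uniform coverage tending to one has width uniformly $o_p(r_N)$, since its centre would contradict that theorem.

### 4.2. Model selection

We choose $K$ by the comparison principle of Goldenshluger and Lepski (2011):

$$S_K=\max_{K\le K'\le L}\big(\|\widehat w_K-\widehat w_{K'}\|_\chi-\widehat\rho_K-\widehat\rho_{K'}\big)_+,\qquad \widehat K\in\arg\min_{K\le L}\,(S_K+\widehat\rho_K).$$

This rule uses neither $s$, nor $\Lambda$, nor the error variance.

**Theorem 4:** *Under assumptions A and B, $\|\widehat w_{\widehat K}-w\|_\chi=O_p(r_N)$ for every $s\in[s_0,q+1]$ and $\Lambda>0$.*

## 5. Conclusions

For finite-range Euclidean spillovers and the designs of assumption A, the spatial effect can be estimated uniformly at the rate $(\log N/N^2)^{s/(2s+1)}$. This rate is minimax for Gaussian errors and smooth designs. Under assumption B, it is attained with a data-driven partition. The results are asymptotic. They do not cover general metrics, smoothness $s\le\max(1,p/2)$, or one-dimensional designs whose support is only a few times the range.

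## A. Mathematical Proofs

Rescale so that $b=1$, and take $N$ large. Except in the proof of Theorem 2, set $x_j=0$ whenever $u_j\notin\mathcal W^+$. This does not alter any equation used in (3).

On each fine interval, the radial weight $d^{p-1}$ is comparable to its maximum throughout the upper half of the interval. By equivalence of norms on polynomials of degree at most $q$, every $f\in\mathcal S$ and every fine shell $\mathcal A$ therefore satisfy

$$\sup_{\mathcal A}|F|\le C\sqrt L\,\|F1_{\mathcal A}\|. \tag{A.1}$$

**Proof of Lemma 1.** The $k$th fine interval has length $h_k\le L^{-1/p}k^{1/p-1}$. Hence, for $\alpha>0$,

$$L^{-1}\sum_kh_k^\alpha\le CL^{-\min(\alpha,\,1+\alpha/p)}\log L .$$

Let $R(v)=(w-w_L)(|v|)$. Comparing $w$ with a Taylor polynomial and using (A.1) gives $|R|\le Ch_k^{s_0}$ on the $k$th shell. Thus $\|R\|^2\le CL^{-\varsigma}\log L$.

The function $R$ integrates to zero on each shell. For $u\in\mathcal W$, the average of $m$ over the sphere of radius $d$ about $u$ is Lipschitz in $d\in[0,1]$. Therefore

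$$|R*m(u)|\le CL^{-1}\sum_kh_k^{s_0+1}\le CL^{-(\varsigma+1)/2}\log L.$$

Conditioning on $u_i$ and separating the variance from the squared mean, we get

$$E\sum_i\overline R_i^2\le CN^2\|R\|^2+CN^3\sup_{\mathcal W}|R*m|^2\le CN^3L^{-\varsigma-1}\log^2N,$$

which tends to zero by A5.

Fine intervals meeting $\chi$ have length $O(1/L)$, so $\|w_L-w\|_\chi\le CL^{-s_0}=o(1/N)$, again by A5. The Cauchy–Schwarz and Bessel inequalities give $\|\Pi_Kf\|_\chi\le(q+1)\|f\|_\chi$. Since $\Pi_K$ reproduces Taylor polynomials on each interval, $\|\Pi_Kw-w\|_\chi\le(q+2)\Lambda((b-a)/K)^s$. The second claim follows. □

The proof of Proposition 1 uses two auxiliary lemmas. The first involves no bound on the norm of the operator, which is why the mean of the regressors causes no difficulty.

**Lemma 2:** *Let $H$ be a bounded self-adjoint operator and $\Pi$ an orthogonal projection of rank $n$. Let $\mathcal C$ be a set of unit vectors with $\|G-\Pi G\|\le1/4$ for all $G\in\mathcal C$. For $\epsilon>0$, the set*

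$$\{t\in\mathbb R:\|(H+t)G\|\le2\epsilon\text{ for some }G\in\mathcal C\}$$

*is covered by $4n$ intervals of length $16\epsilon$.*

**Proof of Lemma 2.** Take points $t_j$ of the set that are more than $8\epsilon$ apart, with corresponding vectors $G_j$. The spectral projections $E_j$ of $H$ on $[-t_j-4\epsilon,-t_j+4\epsilon]$ are mutually orthogonal, and $\|G_j-E_jG_j\|\le1/2$. Hence $\|E_j\Pi G_j\|\ge\sqrt3/2-1/4>1/2$. In Hilbert–Schmidt norm, $\|E_j\Pi\|_{HS}^2\ge1/4$, while $\sum_j\|E_j\Pi\|_{HS}^2\le n$. There are therefore at most $4n$ such points, and a maximal family gives the covering. □

We need some further notation. Call $\zeta$ *admissible* if $\mathbb B(\zeta,11/4)\subset\mathcal W$ and $E[x_i^2\mid u_i=u]$ is bounded away from zero on $\mathbb B(\zeta,1/16)$. By A3, every ball of radius 3 in $\mathcal W$ has an admissible point within $1/4$ of its centre. In case (ii), it suffices to move away from the zero set of the affine function.

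Let $x_j^\circ=x_j1(|x_j|\le N^{1/3})$. By the fourth-moment bound, $x_j^\circ=x_j$ for all $j$ with probability tending to one. Define

$$\mu_\zeta=N^{-1/2}\sum_jx_j^\circ\,(\delta_{u_j-\zeta}+\delta_{\zeta-u_j}),\qquad H_\zeta G=1_{\mathbb B_{5/4}}\,(G*\mu_\zeta),$$

where $\delta_v$ is a point mass. The measure $\mu_\zeta$ is real and even, so $H_\zeta$ is self-adjoint on the complex space $L^2(\mathbb B_{5/4})$. It depends only on the units in $\mathbb B(\zeta,5/2)$.

For a constant $D\ge1$, let $\mathcal C(\omega,\ell)$ be the set of functions $G(v)=e^{\mathrm i\omega\cdot v}G_0(v)$ such that $G_0$ is smooth on $\mathbb R^p$, is supported in $\mathbb B_{5/4}$, and satisfies

$$\|G_0\|=1,\qquad\|\partial^\alpha G_0\|\le D\ell^{|\alpha|}\quad\text{for multi-indices of order }|\alpha|\le p+2 .$$

Put $\sigma_\zeta(\omega,\ell)=\inf_{G\in\mathcal C(\omega,\ell)}\|H_\zeta G\|$ and $\beta=(p+1)(p+2)$. Finally, let $P^*$ denote probability when the design is replaced by a Poisson process with intensity $N\mathsf P$.

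**Lemma 3:** *Under assumption A, fix an admissible $\zeta$, a constant $D\ge1$ and an integer $A\ge1$. There are constants $C,C_1$ with the following property. Let $8\le\ell\le N^{1/(7\beta)}$ and $\omega_1,\dots,\omega_A\in\mathbb R^p$. If $A\ge2$, suppose that all $|\omega_\nu|$ and all $|\omega_\nu\pm\omega_{\nu'}|$ with $\nu\ne\nu'$ are at least $C_1\ell^{2p+3}$. Then*

$$P^*\Big\{\max_{\nu\le A}\sigma_\zeta(\omega_\nu,\ell)<\ell^{-\beta}\Big\}\le C\ell^{-A}.$$

**Proof of Lemma 3.** Put $\eta=\ell^{-2p-3}$ and $\epsilon=\ell^{1/2}(\eta\ell)^{(p+2)/2}=\ell^{1/2-\beta}$. Then

$$N^{-1/7}\le\epsilon\le\eta^{p/2},\qquad \ell^p\epsilon\,\eta^{-p/2}=\ell^{-(p+3)/2}. \tag{A.2}$$

Let $\mu'$ be the restriction of $\mu_\zeta$ to $\mathbb B_\eta$, minus its expectation. Write $H_\zeta=H'+H''$, where $H'G=1_{\mathbb B_{5/4}}(G*\mu')$. The operator $H''$ is self-adjoint and, under $P^*$, independent of $\mu'$. Let $T$ be the Fourier transform of $\mu'$. Thus $T(\omega)$ is the centred version of

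$$2N^{-1/2}\sum_{j:\,|u_j-\zeta|\le\eta}x_j^\circ\cos\big(\omega\cdot(u_j-\zeta)\big).$$

Set $t_\nu=T(\omega_\nu)$ and $t=(t_1,\dots,t_A)$.

*Step 1: $H'$ is nearly scalar on $\mathcal C(\omega_\nu,\ell)$.* Compact support and the derivative bounds imply $|\widetilde G_0(\omega)|\le C\langle\omega/\ell\rangle^{-p-2}$. By Plancherel's identity, every $G\in\mathcal C(\omega_\nu,\ell)$ satisfies

$$\|(H'-t_\nu)G\|^2\le Y_\nu^2:=C\int|T(\omega_\nu+\omega)-t_\nu|^2\langle\omega/\ell\rangle^{-2p-4}d\omega .$$

The variable $T(\omega_\nu+\omega)-t_\nu$ is centred compound Poisson. Its variance is at most $C\eta^{p+2}|\omega|^2$, and its jumps are at most $2N^{-1/6}\eta|\omega|\le2\eta^{p/2+1}|\omega|$. Its $n$th cumulant is therefore $O((\eta^{p/2+1}|\omega|)^n)$, so its $L^{2A}$ norm is $O(\eta^{p/2+1}|\omega|)$. Minkowski's inequality gives $EY_\nu^{2A}\le C(\eta\ell)^{(p+2)A}$. Hence $P^*\{\max_\nu Y_\nu>\epsilon\}\le C\ell^{-A}$.

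*Step 2: $t$ is not concentrated.* Let $\iota$ be the Fourier transform of the uniform law on $\mathbb B_1$. The average of $\cos(\omega_\nu\cdot v)\cos(\omega_{\nu'}\cdot v)$ over $\mathbb B_\eta$ equals

$$\tfrac12\big[\iota(\eta(\omega_\nu-\omega_{\nu'}))+\iota(\eta(\omega_\nu+\omega_{\nu'}))\big].$$

The smallest eigenvalue of this $A\times A$ matrix is bounded away from zero. For $A=1$ this follows from $\inf\iota>-1$. For $A\ge2$ it follows by taking $C_1$ large, since $\iota$ vanishes at infinity.

If $\vartheta\in\mathbb R^A$ and $|\vartheta|\le1/\epsilon$, the jumps of $\vartheta\cdot t$ are at most $2\sqrt A\,N^{1/7-1/6}\le1$. Also, $E[(x_i^\circ)^2\mid u_i=u]\varphi(u)\ge c$ on $\mathbb B(\zeta,\eta)$. Using $1-\cos z\ge z^2/3$ for $|z|\le1$, we obtain

$$|Ee^{\mathrm i\vartheta\cdot t}|\le\exp\Big(-c\int_{\mathbb B_\eta}\Big(\sum_\nu\vartheta_\nu\cos(\omega_\nu\cdot v)\Big)^2dv\Big)\le e^{-c\eta^p|\vartheta|^2}.$$

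The inequality of Esseen (1966) bounds the probability that $t$ lies in any given cube of side $16\epsilon$ by $C\epsilon^A\int_{|\vartheta|\le1/\epsilon}|Ee^{\mathrm i\vartheta\cdot t}|d\vartheta$. This is at most $C(\epsilon\eta^{-p/2})^A$.

*Step 3: conclusion.* Cut $\mathbb B_{5/4}$ by a grid of cubes of side $c/\ell$. Project on the functions equal to $e^{\mathrm i\omega_\nu\cdot v}$ times a constant on each piece. This projection has rank $O(\ell^p)$. For small $c$, Poincaré's inequality shows that it approximates every element of $\mathcal C(\omega_\nu,\ell)$ to within $1/4$.

If $Y_\nu\le\epsilon$ and $\sigma_\zeta(\omega_\nu,\ell)<\ell^{-\beta}$, then $\|(H''+t_\nu)G\|\le2\epsilon$ for some $G\in\mathcal C(\omega_\nu,\ell)$. If this happens for every $\nu$, Lemma 2 places $t$ in one of $C\ell^{pA}$ cubes of side $16\epsilon$ determined by $H''$. By independence, Step 2 and (A.2), this has probability at most $C\ell^{-A}$. Step 1 completes the proof. □

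**Proof of Proposition 1.** Fix the constants

$$\beta_1=(2p+4)\beta,\quad\beta_2=\beta_1+p+1,\quad\kappa=\frac{\delta}{14\beta_2},\quad A=\Big\lfloor\frac{2p}\kappa\Big\rfloor+1,\quad M=14(2p+1)\beta_1,$$

and put $\ell_N=N^{1/(7\beta_1)}$. Note that $A>2\beta_2$, $M\ge\beta_2$ and $N^\kappa\le\ell_N^{1/2}$. The constant $D$ is fixed in Step 2 and does not depend on the data. In this proof, a *scale* is a power of two that is at least 8.

We work on the shifted lattice $\Omega=\mathbb Z^p+(1/2,0,\dots,0)$. For functions supported in $\mathbb B_1$, Parseval's identity reads $\int F\overline G=(2\pi)^{-p}\sum_{\omega\in\Omega}\widetilde F(\omega)\overline{\widetilde G(\omega)}$.

*Step 1: random minimal scales.* To each $\omega\in\Omega$ we attach $A$ pairs $(\zeta_\nu,\omega_\nu)$.

- If $p=1$, then $3A\le3200/\delta$. By A5 there are fixed admissible points $\zeta_1,\dots,\zeta_A$ whose balls $\mathbb B(\zeta_\nu,5/2)$ are disjoint. Take $\omega_\nu=\omega$.
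- If $p\ge2$, let all $\zeta_\nu$ equal one fixed admissible point. Let $j$ index the first coordinate of $\omega$ of largest absolute value. Obtain $\omega_\nu$ by rotating $\omega$ through the angle $\nu/A$ in the plane of coordinates $j$ and $j+1$ (modulo $p$). Then $|\omega_\nu|=|\omega|$, and $|\omega_\nu\pm\omega_{\nu'}|\ge c|\omega|$ for $\nu\ne\nu'$.

The operators $H_{\zeta_\nu}$ depend only on the units in $\bigcup_\nu\mathbb B(\zeta_\nu,5/2)$. This set has probability $\pi_0<1$. By Stirling's formula, the binomial and Poisson mass functions satisfy

$$\frac{\mathrm{Bin}(N,\pi_0)(n)}{\mathrm{Poi}(N\pi_0)(n)}=\frac{\mathrm{Poi}(N(1-\pi_0))(N-n)}{\mathrm{Poi}(N)(N)}\le C.$$

Hence $P\le CP^*$ for all events determined by these operators.

Call $(\omega,\ell)$ *good* if $\max_\nu\sigma_{\zeta_\nu}(\omega_\nu,\ell)\ge\ell^{-\beta_1}$. Call it *regular* if $p=1$ or $|\omega|\ge C_2\ell^{2p+3}$, where $C_2$ is large enough to ensure the separation in Lemma 3. A regular pair with $\ell\le\ell_N$ fails to be good with probability at most $C\ell^{-A}$. For $p\ge2$ this is Lemma 3. For $p=1$, apply its one-frequency case at each of the $A$ centres, whose operators are independent under $P^*$.

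Let $\ell_1(\omega)$ be the smallest scale such that all regular pairs $(\omega,\ell)$ with scales $\ell_1(\omega)\le\ell\le\ell_N$ are good. Summing over scales gives

$$P\{\ell_1(\omega)>t\}\le Ct^{-A},\qquad E\,\ell_1(\omega)^{2\beta_2}\le C, \tag{A.3}$$

uniformly in $\omega$.

If $(\omega,\ell)$ is not regular and $\ell\ge C_2+1$, Leibniz's rule gives $\mathcal C(\omega_1,\ell)\subset\mathcal C(0,\ell^{2p+4})$. All such pairs at scale $\ell$ are therefore good if $\sigma_{\zeta_1}(0,\ell^{2p+4})\ge\ell^{-\beta_1}$. For $\ell\le\ell_N$, the one-frequency case of Lemma 3 shows that this single condition fails with probability at most $C/\ell$. Hence there is a random scale $\ell_0=O_p(1)$ such that all non-regular pairs with $\ell_0\le\ell\le\ell_N$ are good. For $p=1$, take $\ell_0=8$.

Set $\ell(\omega)=\max(\ell_0,\ell_1(\omega))$. Since $\kappa A>2p$, a union bound shows that, with probability tending to one, $\ell(\omega)\le N^\kappa$ for all $\omega\in\Omega$ with $|\omega|\le N^2$. From now on we work on this event, intersected with the event that $x_j^\circ=x_j$ for all $j$.

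*Step 2: a bound for each Fourier coefficient.* Fix a smooth radial probability density $\phi$ supported in $\mathbb B_1$, and let $\phi_{\ell,\omega}(v)=e^{\mathrm i\omega\cdot v}\ell^p\phi(\ell v)$. For $\theta=(f,\tau)$, define

$$F^\sharp=F-\phi_{8,0}*F,\qquad z^\sharp=z_f-\phi_{8,0}*z_f,\qquad V_\nu=1_{\mathbb B_{11/8}}\,(F^\sharp*\mu_{\zeta_\nu}).$$

Because $F^\sharp$ is even, $V_\nu(v)=z^\sharp(\zeta_\nu+v)+z^\sharp(\zeta_\nu-v)$ on $\mathbb B_{11/8}$. Adding an affine function to $z_f$ leaves $z^\sharp$ unchanged, so $\|V_\nu\|^2\le CQ(\theta)$ in case (ii) of A3. In case (i), $\tau^2\le CQ(\theta)$. Then $\int_{\mathcal W}z_f^2\le CQ(\theta)$, and the same bound follows.

Define

$$U(\omega)^2=\sum_\nu\int|\widetilde V_\nu(\omega')|^2\langle\omega'-\omega_\nu\rangle^{-p-1}d\omega'.$$

For each $\nu$, the point $\omega_\nu$ is the image of $\omega$ under one of at most $p$ fixed rotations. Hence $\sum_{\omega\in\Omega}\langle\omega'-\omega_\nu\rangle^{-p-1}\le C$ for all $\omega'$, and

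$$\sum_{\omega\in\Omega}U(\omega)^2\le CQ(\theta). \tag{A.4}$$

We claim that, for $\omega\in\Omega$ with $|\omega|\le N^2$,

$$|\widetilde F(\omega)|\le C\ell(\omega)^{\beta_2}U(\omega)+CN^{-2p-1}\|F\|. \tag{A.5}$$

Put $n_\ell=\|\phi_{\ell,\omega}*F^\sharp\|\le2\|F\|$. By radial symmetry, $n_\ell$ is unchanged when $\omega$ is replaced by $\omega_\nu$. The function $\phi_{\ell,\omega}*F^\sharp$ is supported in $\mathbb B_{5/4}$, and its Fourier transform at $\omega$ is $(1-\widetilde\phi(\omega/8))\widetilde F(\omega)$. The first factor is bounded away from zero because $|\omega|\ge1/2$. Thus $|\widetilde F(\omega)|\le Cn_\ell$ at every scale.

Let $\ell_*$ maximise $\ell^{-M}n_\ell$ over scales $\ell\ge\ell(\omega)$. Then

$$|\widetilde F(\omega)|\le C\big(\ell(\omega)/\ell_*\big)^Mn_{\ell_*}. \tag{A.6}$$

If $\ell_*>\ell_N$, the right side is at most $C\ell_N^{-M/2}\|F\|=CN^{-2p-1}\|F\|$, which proves (A.5). So suppose that $\ell_*\le\ell_N$ and $n_{\ell_*}>0$.

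Since $\widetilde\phi\ge1/2$ on $\mathbb B_1$, the choice of $\ell_*$ gives, for all $j\ge0$,

$$\int_{|\omega'-\omega_\nu|\le2^j\ell_*}|\widetilde{F^\sharp}(\omega')|^2d\omega'\le Cn_{2^j\ell_*}^2\le C2^{2jM}n_{\ell_*}^2 .$$

Let $G_\nu=\phi_{\ell_*,\omega_\nu}*F^\sharp/n_{\ell_*}$. Split the frequencies into dyadic annuli about $\omega_\nu$ and use the rapid decay of $\widetilde\phi$. For $|\alpha|\le p+2$, this yields

$$\big\|\partial^\alpha(e^{-\mathrm i\omega_\nu\cdot v}G_\nu)\big\|^2\le C\ell_*^{2|\alpha|}\sum_{j\ge0}2^{-j(2M+1)}2^{2jM}\le D^2\ell_*^{2|\alpha|},$$

where $D\ge1$ depends only on $p$ and $\phi$. This fixes $D$, and $G_\nu\in\mathcal C(\omega_\nu,\ell_*)$ for every $\nu$.

Convolutions commute and $\phi_{\ell_*,\omega_\nu}$ is supported in $\mathbb B_{1/8}$. Therefore $n_{\ell_*}H_{\zeta_\nu}G_\nu=\phi_{\ell_*,\omega_\nu}*V_\nu$ on $\mathbb B_{5/4}$. The pair $(\omega,\ell_*)$ is good, and $|\widetilde\phi(\omega'/\ell)|^2\le C\ell^{p+1}\langle\omega'\rangle^{-p-1}$. Consequently,

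$$n_{\ell_*}\le\ell_*^{\beta_1}\max_\nu\|\phi_{\ell_*,\omega_\nu}*V_\nu\|\le C\ell_*^{\beta_2}U(\omega).$$

Inserting this in (A.6) proves (A.5), because $M\ge\beta_2$.

*Step 3: summation over frequencies.* The Fourier transforms of the uniform laws on the unit sphere and the unit ball are $O(\langle\omega\rangle^{-(p-1)/2})$ and $O(\langle\omega\rangle^{-(p+1)/2})$, respectively (Stein, 1993, Chapter VIII). If $f$ has total variation $\mathrm{TV}(f)$ on $[0,\infty)$ and vanishes beyond 1, then $F$ is a signed mixture of indicators of balls. Hence

$$|\widetilde F(\omega)|\le C\,\mathrm{TV}(f)\langle\omega\rangle^{-(p+1)/2}. \tag{A.7}$$

For $f\in\mathcal S$, (A.1) gives $\mathrm{TV}(f)\le CL\|F\|$, so $\sum_{|\omega|>N^2}|\widetilde F(\omega)|^2\le C(L/N)^2\|F\|^2$. Parseval's identity, (A.4) and (A.5) now give

$$\|F\|^2\le CN^{2\kappa\beta_2}Q(\theta)+o(1)\|F\|^2 .$$

This proves the first inequality in (5), since $2\kappa\beta_2=\delta/7$.

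In polar coordinates, $\gamma_{kr}(f)=\int F\Psi_{kr}$, where $\Psi_{kr}(v)$ is a bounded constant times $KP_{kr}(|v|)|v|^{1-p}$. This function is a mixture, of bounded total mass, of uniform laws on spheres with radii in $\chi$. Its radial profile has total variation $O(K)$. Recalling that $a>0$ when $p\ge2$, the bound for spheres and (A.7) give

$$\max_{k,r}|\widetilde\Psi_{kr}(\omega)|\le Ce_K(\omega),\qquad e_K(\omega)=\langle\omega\rangle^{-(p-1)/2}\min\big(1,K/\langle\omega\rangle\big).$$

We have $\sum_\Omega e_K^2\le CK$ and $\sum_{|\omega|>N^2}e_K^2\le CK^2/N^2$. By Parseval's identity, (A.4), (A.5) and the Cauchy–Schwarz inequality,

$$\max_{k,r}|\gamma_{kr}(f)|\le C\Big(\sum_{\omega\in\Omega}e_K(\omega)^2\ell(\omega)^{2\beta_2}\Big)^{1/2}Q(\theta)^{1/2}+C\frac KN\|F\| .$$

The last term is at most $CQ(\theta)^{1/2}$, by the first inequality in (5) and $K\le L$. The second inequality in (5) therefore holds with

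$$\Gamma_K=C\Big(1+\ell_0^{2\beta_2}\sum_{\omega\in\Omega}e_K(\omega)^2\ell_1(\omega)^{2\beta_2}\Big),$$

which is $O_p(K)$ by (A.3). □

**Proof of Proposition 2.** We use two standard inequalities. First, for independent centred random operators $A_j$ from a Hilbert space of dimension at most $N$ into a Hilbert space,

$$E\Big\|\sum_jA_j\Big\|^2\le C\log N\sum_jE\|A_j\|^2. \tag{A.8}$$

This is the type-2 inequality for the Schatten class of order $\log N$ (Tomczak-Jaegermann, 1974). Applied to block-diagonal operators, it also covers the maximum of $N$ Hilbert norms. Second, let $M_i$ be independent positive semidefinite matrices of order at most $N$, with $\alpha_1=\|\sum_iEM_i\|$ and $\alpha_2=E\max_i\|M_i\|$. Then

$$E\Big\|\sum_i(M_i-EM_i)\Big\|\le C\big(\sqrt{\alpha_1\alpha_2\log N}+\alpha_2\log N\big). \tag{A.9}$$

As in Rudelson (1999), this follows from symmetrisation, the noncommutative Khintchine inequality and $\|\sum M_i^2\|\le\max\|M_i\|\,\|\sum M_i\|$.

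*Step 1: decomposition of the rows.* For $X=(x,u)$ and $X'=(x',u')$, define linear functionals on $\Theta$ by

$$\overline{\mathbb X}(X)\theta=1_{\mathcal W}(u)\big[\bar z(u)+\tau x\big],\qquad \bar z=(N-1)N^{-1/2}F*m,$$

$$\xi^0(X,X')\theta=1_{\mathcal W}(u)N^{-1/2}\big[x'F(u-u')-F*m(u)\big].$$

The functional $\xi^0$ is centred in $X'$. Put $\xi=\xi^0+\overline{\mathbb X}/(N-1)$ and $\mathbb X_i(X)=\sum_{j\ne i}\xi(X,X_j)$, where $X_j=(x_j,u_j)$. Then $\widehat Q_I(\theta)=|I|^{-1}\sum_{i\in I}(\mathbb X_i(X_i)\theta)^2$.

Give $\Theta$ the deterministic Hilbert norm

$$\|\theta\|_*^2=\|F\|^2+\int(\overline{\mathbb X}\theta)^2d\mathsf P,$$

and write $|\cdot|$ for the dual norm. By (A.1) and A3,

$$|\xi^0(X,X')|^2\le\frac{CL(1+x'^2)}N,\qquad\|\xi^0(\cdot,X')\|^2_{\Theta\to L^2(\mathsf P)}\le\frac{C(1+x'^2)}N. \tag{A.10}$$

We also have

$$|\overline{\mathbb X}(X)|^2\le C(L+x^2). \tag{A.11}$$

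To see this, let $\|\theta\|_*\le1$. On $\mathcal W$, the supremum and the Lipschitz constant of $\bar z$ are $O(\sqrt N)$. In case (i), $|\tau|\le C$, so $\bar z$ is bounded in $L^2(\mathcal W)$. In case (ii), $|\tau|\le C\sqrt N$, so $\bar z+\tau x$ is a function of $u$ with Lipschitz constant $O(\sqrt N)$ and bounded $L^2(\mathcal W)$ norm. A function with these two properties and maximum modulus $t$ has modulus at least $t/2$ on a set of volume at least $c\min(1,t/\sqrt N)^p$. Hence $t^2\le CN^{p/(p+2)}\le CL$, which proves (A.11). Note also that $E\max_ix_i^2\le C\sqrt N\le CL$.

*Step 2: decoupling.* Let

$$\mathbb D_I=\frac1{|I|}\sum_{i\in I}\Big[\mathbb X_i(X_i)^{\otimes2}-\int\mathbb X_i(X)^{\otimes2}d\mathsf P(X)\Big].$$

Following Bourgain and Tzafriri (1987), let $J$ contain each index independently with probability $1/2$. For $i\in J$, put

$$M_i=\Big(\sum_{j\notin J}\xi(X_i,X_j)\Big)^{\otimes2},\qquad M_i'=\sum_{j\notin J}\xi(X_i,X_j)^{\otimes2}.$$

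For $j,l\neq i$, the event $\{i\in J,\ j,l\notin J\}$ has probability $1/8$ if $j\ne l$ and $1/4$ if $j=l$. With $E_i$ denoting integration over $X_i$, it follows that

$$|I|\,\mathbb D_I=E_J\sum_{i\in I\cap J}\big[8(M_i-E_iM_i)-4(M_i'-E_iM_i')\big].$$

Fix $J$. Apply (A.8) for the maximum over $i$, conditionally on $(X_i)_{i\in J}$, and then for operators into $L^2(\mathsf P)$. Use the triangle inequality for $M_i'$. Together with (A.10) and (A.11), this gives

$$E\max_{i\in J}\big(\|M_i\|+\|M_i'\|\big)\le CL\log N,\qquad E\big(\|E_iM_i\|+\|E_iM_i'\|\big)\le C\log N.$$

Given $(X_j)_{j\notin J}$, the matrices $M_i$ are independent, and so are the $M_i'$. Apply (A.9) conditionally and then the Cauchy–Schwarz inequality. Since $|I|\asymp N/\log N$, we obtain $E\|\mathbb D_I\|\le CN^{-\delta/2}\log^2N$. Hence

$$\max_I\|\mathbb D_I\|=O_p(N^{-\delta/2}\log^3N).$$

Similarly, the identity $\sum_{j\ne i}\xi^0(X_i,X_j)=4E_J\big[1(i\in J)\sum_{j\notin J}\xi^0(X_i,X_j)\big]$ and Jensen's inequality give $E\max_i|\mathbb X_i(X_i)|^2\le CL\log N$.

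*Step 3: comparison with $Q$.* For $u\in\mathcal W$,

$$z_f(u)+\tau x=\overline{\mathbb X}(X)\theta+\sum_{j=1}^N\xi^0(X,X_j)\theta+N^{-1/2}F*m(u).$$

By (A.8), (A.10) and Proposition 1, uniformly in $\theta$,

$$\|\theta\|_*^2\le CQ(\theta)+O_p(\log N)\|F\|^2\le O_p(N^{\delta/7}\log N)\,Q(\theta).$$

Removing unit $i$ changes $z_f$ by at most $C|x_i|\|F\|/\sqrt N$ in $L^2(\mathcal W)$. Therefore

$$\widehat Q_I(\theta)\ge\tfrac12Q(\theta)-\Big(\frac CN\max_ix_i^2+\|\mathbb D_I\|\Big)\|\theta\|_*^2\ge\big(\tfrac12-o_p(1)\big)Q(\theta),$$

uniformly in $\theta$ and $I$. In particular, all the forms $\widehat Q_I$ are positive definite with probability tending to one. Finally, the leverage of $i\in I$ is

$$\sup_{\theta\neq0}\frac{(\mathbb X_i(X_i)\theta)^2}{|I|\widehat Q_I(\theta)}=O_p\big(N^{-6\delta/7}\log^3N\big),$$

uniformly in $i$ and $I$. □

**Proof of Theorem 1.** Condition on a design for which (5) holds, $\widehat Q_I\ge Q/4$ for all $I$, and $\sum_i\overline R_i^2\le1$. Such designs have probability tending to one. For $u_i\in\mathcal W$, we have $y_i=\lambda x_i+Z_i(w_L)+\overline R_i+\varepsilon_i$. Least-squares algebra gives

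$$\gamma_{kr}(\widehat f_I)-\gamma_{kr}(w_L)=\sum_{i\in I}g_i(\varepsilon_i+\overline R_i), \tag{A.12}$$

where the weight vector $g$ lies in the column space of the block design and

$$|g|^2=\sup_{\theta\ne0}\frac{\gamma_{kr}(f)^2}{N|I|\widehat Q_I(\theta)}\le\frac{C\,\Gamma_K\log N}{N^2}.$$

The remainders contribute at most $|g|$ to (A.12). By Chebyshev's inequality, for a large constant $C'$, (A.12) exceeds $t_K=C'\sqrt{\Gamma_K\log N}/N$ in absolute value with probability at most $(2e)^{-4}$.

The blocks are conditionally independent. The probability that at least $B/4$ of them exceed $t_K$ is therefore at most $2^B(2e)^{-B}=e^{-B}$. A union bound over $(k,r)$ shows that, with probability tending to one, $\underline\gamma_{kr}$, $\widehat\gamma_{kr}$ and $\overline\gamma_{kr}$ all lie within $t_K$ of $\gamma_{kr}(w_L)$. By Lemma 1,

$$\|\widehat w_K-w\|_\chi\le(q+1)t_K+\Delta_K,\qquad\widehat\rho_K\le2(q+1)t_K .$$

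Both rates follow from $\Gamma_K=O_p(K)$. The stated choice of $K$ is at most $L$ for large $N$, because A5 gives $1-\delta>3/(2s+1)$. □

**Proof of Theorem 2.** Let $h=(\log N/N^2)^{1/(2s+1)}$ and $n=\lceil s/2\rceil$. Take a nonzero smooth function $\psi$, compactly supported in $(0,1)$ and orthogonal to polynomials of degree less than $n$. Define

$$f_k(d)=\epsilon h^s\psi\big((d-a)/h-k\big),\qquad0\le k<K_0=\lfloor(1-a)/h\rfloor .$$

For small fixed $\epsilon>0$, these functions belong to $\mathcal H(s,\Lambda)$. They are $\epsilon r_N\sup|\psi|$ apart in $\|\cdot\|_\chi$, and $\|F_k\|^2\le C\epsilon^2h^{2s+1}$.

In polar coordinates, $\widetilde F_k(\omega)$ is the integral of $f_k$ against a bounded function of the radius whose $n$th derivative is $O(\langle\omega\rangle^n)$. The vanishing moments of $\psi$ give

$$|\widetilde F_k(\omega)|\le C\epsilon h^{s+1}\min(1,h\langle\omega\rangle)^n\le C\epsilon h^{s+1}(h\langle\omega\rangle)^{s/2}.$$

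The condition on $m$ then yields $\|F_k*m\|^2\le C\epsilon^2h^{3s+2}$. The Kullback–Leibler divergence of the law of the data under $w=f_k$ from its law under $w=0$ is

$$\frac{N\,EZ_1(f_k)^2}{2\operatorname{Var}(\varepsilon_1)}\le C\big(N^2\|F_k\|^2+N^3\|F_k*m\|^2\big)\le C\epsilon^2(1+Nh^{s+1})\log N .$$

Since $Nh^{s+1}\to0$ and $\log K_0\asymp\log N$, this is at most $\frac14\log K_0$ for small $\epsilon$. By Fano's inequality (Tsybakov, 2009, Chapter 2), every rule for identifying $k$ has maximal error probability at least $3/4-\log2/\log K_0$. Apply this to the rule that selects the $f_k$ closest to $\check w$, and take $c=\epsilon\sup|\psi|/2$. □

**Proof of Theorem 3.** Consider (A.12). Since $g$ lies in the column space of the block design, $g_i^2$ is at most $|g|^2$ times the leverage of observation $i$. By Proposition 2 and Lemma 1, there is a deterministic sequence $a_N\to0$ such that, on a set of designs with probability tending to one,

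$$\max_i|g_i|\le a_N|g|,\qquad\Big|\sum_ig_i\overline R_i\Big|\le a_N|g|$$

for all $I,K,k,r$. Condition on such a design. By assumption B and the Berry–Esseen inequality, for large $N$ the quantity (A.12) is strictly positive with probability at most $0.55$. The same holds for its being strictly negative. Both statements are trivial if $g=0$.

If $\gamma_{kr}(w_L)\notin[\underline\gamma_{kr},\overline\gamma_{kr}]$, more than $3B/4$ of the blocks err strictly on the same side. By Hoeffding's inequality, this has probability at most $2e^{-0.08B}\le2N^{-2.24}$. There are at most $(q+1)L^2$ triples $(K,k,r)$, so all these intervals cover simultaneously with probability tending to one. Each interval also contains $\widehat\gamma_{kr}$, which proves (6).

Part (i) follows from Lemma 1 and Theorem 1. For part (ii), $w_L=0$ under $H_0$, so (6) precludes rejection. Under the alternatives, take $K$ as in Theorem 1. Then $\|\widehat w_K\|_\chi-\widehat\rho_K\ge\|w\|_\chi-O_p(r_N)$, which is positive with probability tending to one. □

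**Proof of Theorem 4.** On the event (6), Lemma 1 gives $\|\widehat w_K-w\|_\chi\le\widehat\rho_K+\Delta_K$ for all $K\le L$. Since $\Delta_K$ decreases in $K$, we have $S_K\le2\Delta_K$. Hence $S_{\widehat K}+\widehat\rho_{\widehat K}\le2\Delta_K+\widehat\rho_K$ for every $K$.

If $\widehat K\le K$, then

$$\|\widehat w_{\widehat K}-w\|_\chi\le S_{\widehat K}+\widehat\rho_{\widehat K}+\widehat\rho_K+\|\widehat w_K-w\|_\chi\le3(\Delta_K+\widehat\rho_K).$$

If $\widehat K>K$, then $\|\widehat w_{\widehat K}-w\|_\chi\le\Delta_K+\widehat\rho_{\widehat K}\le3\Delta_K+\widehat\rho_K$. Taking $K$ as in Theorem 1 completes the proof. □
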